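\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Int}[1]{\mathrm{Int}(#1)}
\newcommand{\diam}[1]{\mathrm{diam}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Cond}{Condition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Alternative $c$-convex functions for Lipschitz costs and the limits of a synthetic statement of the MTW condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $C^2$ costs with the usual twist, non-degeneracy and domain convexity conditions, Jeong proved that Loeper's form of the MTW condition is equivalent to a statement without derivatives: every function that lies below its $c$-chords is $c$-convex. We show that this equivalence fails for Lipschitz costs in every dimension $n\ge2$. Every smooth cost as above, with a smooth and uniformly $c$-convex target, is a uniform limit of Lipschitz costs that satisfy Jeong's statement. These costs keep the three conditions almost everywhere with uniform constants, and can keep any given violation of Loeper's property. In the same class of Lipschitz costs, we prove that the equivalence holds when the cost is differentiable everywhere.
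\end{abstract}

\section{Introduction}

Whether optimal transport maps between smooth densities are continuous depends on the cost function $c$. The deciding hypothesis is the MTW condition, a sign condition on an expression in the derivatives of $c$ up to order four, which originates in \cite{MTW05,TW09}. Loeper \cite{Loe09} proved that it is necessary for continuity. He also showed that it is equivalent to a maximum principle, now called Loeper's property (Definition \ref{def: Loeper}), in which only first derivatives of $c$ appear.

Several later works lower the regularity that the theory needs. Guillen and Kitagawa \cite{GK15} use a quantitative form of Loeper's property, and the two forms are compared in \cite{Jeo20}. Loeper and Trudinger \cite{LT20} develop the convexity theory for $C^2$ costs. For the stronger condition of non-negative cross-curvature, L\'eger, Todeschi and Vialard \cite{LTV24} give a definition that needs no smoothness and is stable under Gromov--Hausdorff convergence.

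Jeong \cite{Jeo25} found a statement of the MTW condition itself that contains no derivatives. Given $X_i=(x_i,u_i)\in\X\times\R$, he defines the \emph{$c$-chord}
\begin{equation*}
F_{X_0X_1}(x)=\sup\{-c(x,y)+h \mid y\in\Y,\ h\in\R,\ -c(x_i,y)+h\le u_i,\ i=0,1\}.
\end{equation*}
A function $\phi:\X\to\R$ is \emph{alternative $c$-convex} if $\phi\le F_{X_0X_1}$ whenever $X_0$ and $X_1$ lie on its graph. Every $c$-convex function is alternative $c$-convex. We say that $c$ has the \emph{chord property} if the converse holds. Jeong's theorem concerns bi-twisted, non-degenerate costs with continuous mixed Hessian, on compact sets that are $c$-convex with respect to each other. For these costs, the chord property is equivalent to Loeper's property.

The chord property makes sense for any continuous cost, so one may hope to use it as the definition of the MTW condition for non-smooth costs. We test this on a small enlargement of Jeong's class. Call a Lipschitz cost \emph{$L$-admissible} if $D_yc$ is continuous, and the maps $-D_yc(\cdot,y)$, for every $y$, and $-D_xc(x,\cdot)$, for almost every $x$, are $L$-bi-Lipschitz with convex images. Jeong's costs are admissible, and the definition of Loeper's property applies to admissible costs without change.

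\begin{Thm}[Main theorem]\label{thm: main}
Let $n\ge2$, and let $\X,\Y\subset\Rn$ be compact with non-empty interior.
\begin{enumerate}
\item Let $c_0$ be a smooth, bi-twisted, non-degenerate cost. Suppose that $\X$ is $c_0$-convex with respect to $\Y$, and that $\Y$ is smooth and uniformly $c_0$-convex with respect to $\X$. Then there is $L$ such that, for every $\epsilon>0$ and every closed nowhere dense $Z\subset\X$, there is an $L$-admissible cost $c$ that has the chord property and satisfies
\begin{equation*}
c=c_0\ \text{ on } Z\times\Y,\qquad \sup_{x\in\X}\|c(x,\cdot)-c_0(x,\cdot)\|_{C^2(\Y)}\le\epsilon .
\end{equation*}
For almost every $x$ and every $y$, the matrices $D^2_{xy}c$ and $D^2_{yx}c$ exist, are transposes of each other, and have singular values in $[1/L,L]$. If $c_0$ violates Loeper's property, then $c$ can be chosen to violate it too.
\item Let $c$ be an admissible cost. Then Loeper's property implies the chord property. The converse holds if $D_xc$ exists at every point of $\Int{\X}\times\Y$.
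\end{enumerate}
\end{Thm}

The first part assumes nothing about the MTW tensor of $c_0$. It applies to any smooth non-degenerate cost on a product of small balls, for instance to the squared hyperbolic distance. The set $\X\setminus Z$, where the cost is changed, can have arbitrarily small measure. Moreover, an admissible cost that violates Loeper's property has discontinuous optimal maps for some smooth positive densities (Lemma \ref{lem: discontinuous}). Hence the chord property does not imply continuity of optimal maps.

The second part contains Jeong's theorem for $n\ge2$, and shows that no admissible counterexample is differentiable everywhere. It comes from an estimate: under the chord property, the error in the dual form of Loeper's inequality is at most proportional to the size of the discontinuity of $D_xc$ (Proposition \ref{prop: defect}). The following example shows that this linear rate is optimal. Superscripts denote coordinates.

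\begin{Thm}\label{thm: explicit}
Let $n\ge2$, $\X=[0,1]^n$, $\Y=\overline{B_1(0)}$ and $0<\epsilon\le\frac18$. Let $w:\R\to\R$ be $2$-periodic and $1$-Lipschitz, and suppose that the values of $w'$ on every open interval are dense in $[-1,1]$. Then
\begin{equation*}
c(x,y)=-\ip{x}{y}-\epsilon\,\big(w(x^2+x^1)-w(x^2-x^1)\big)\,(y^1)^2
\end{equation*}
is $2$-admissible, and $|D^2_{xy}c+I|\le4\epsilon$ almost everywhere. It has the chord property and violates Loeper's property.
\end{Thm}

Among continuous costs, the chord property is in fact typical.

\begin{Thm}\label{thm: generic}
Let $\X$ and $\Y$ be homeomorphic to the closed unit ball of $\Rn$, $n\ge2$. The costs with the chord property contain a dense $G_\delta$ subset of $C(\X\times\Y)$.
\end{Thm}

The reason is as follows. The chord inequality at $x$ gives one point $y$ that satisfies two constraints, each involving a secant $-c(z,\cdot)+c(x,\cdot)$. For a smooth cost, short secants are almost linear in the coordinates $-D_xc(x,\cdot)$, so they only detect convex hulls of sublevel sets of long secants. This is how Loeper's property arises. In our examples, every long secant reappears near every point as a limit of rescaled short ones, and can therefore be tested against its own negative.

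Several tools are borrowed. Lipschitz functions whose slopes recur everywhere go back to Rockafellar \cite{Roc82}, and Borwein and Wang \cite{BW00} proved that they are generic. Lemma \ref{lem: Choquet} is the category argument of Choquet \cite{Cho48} and Fort \cite{For51}. Lemma \ref{lem: secant} uses Moser's path method \cite{Mos65}. Lemma \ref{lem: discontinuous} is Loeper's argument, and Lemma \ref{lem: duality} is known for $C^2$ costs \cite{LT20}. The idea of raising a $c$-convex function on one piece of a section, used in Proposition \ref{prop: defect}, is Jeong's.

Section \ref{sec: cost} contains the conditions on the cost and their first consequences. In Section \ref{sec: slopes} we study alternative $c$-convex functions for continuous costs and prove Theorems \ref{thm: explicit} and \ref{thm: generic}. Section \ref{sec: modify} explains how to modify a smooth cost. The two parts of the main theorem are proved in Subsections \ref{subsec: first} and \ref{subsec: second}.

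\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm and the operator norm, and $e_1,\dots,e_n$ for the standard basis. Open balls in any normed space are denoted by $B_r(\cdot)$. The \emph{secants} and the \emph{slopes} of $c$ are
\begin{equation*}
\Delta_{x,z}=-c(z,\cdot)+c(x,\cdot):\Y\to\R,\qquad \Psi_x=-D_xc(x,\cdot):\Y\to\Rn .
\end{equation*}
Note that $\Delta_{x,z}=\Delta_{x,x'}+\Delta_{x',z}$. Sup norms over $\Y$ are written $\|\cdot\|_\infty$. When $\Y$ is smooth, we put $\|g\|=\|g\|_\infty+\|Dg\|_\infty+\|D^2g\|_\infty$ for $g\in C^2(\Y)$, and we give $V=C^2(\Y;\Rn)$ the norm $\|\Psi\|=\max_{|v|\le1}\|\ip{v}{\Psi}\|$. Thus $\|ge\|=|e|\,\|g\|$ for $e\in\Rn$. Throughout, $n\ge2$.

\section{Conditions on the cost function}\label{sec: cost}

\subsection{Admissible costs}
Let $\X,\Y\subset\Rn$ be compact with non-empty interior. A Lipschitz function $c:\X\times\Y\to\R$ is \emph{$L$-admissible} if it satisfies the next two conditions, and \emph{admissible} if this holds for some $L$.

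\begin{Cond}\label{cond: y}
$D_yc$ exists and is continuous on $\X\times\Y$. For every $y$, the map $-D_yc(\cdot,y)$ is $L$-bi-Lipschitz from $\X$ onto a convex set $[\X]_y$.
\end{Cond}

\begin{Cond}\label{cond: x}
Almost every $x\in\Int{\X}$ is \emph{regular}. This means that $D_xc(x,y)$ exists for every $y$, and that $\Psi_x$ is $L$-bi-Lipschitz from $\Y$ onto a convex set $[\Y]_x$.
\end{Cond}

By invariance of domain, these maps take interiors onto interiors. In particular $\Int{\X}$ is connected and dense in $\X$. A \emph{$c$-segment} $(x_t)_{0\le t\le1}$ with respect to $y$ is a curve along which $D_yc(x_t,y)$ is affine in $t$. A $c$-segment $(y_t)$ with respect to a regular point $x$ is a curve along which $\Psi_x(y_t)$ is affine.

Condition \ref{cond: y} gives $|D\Delta_{x,z}|\le L|z-x|$. Integrating along a $c$-segment with respect to any regular point $x_0$, we obtain
\begin{equation}\label{eqn: equi}
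|\Delta_{x,z}(y)-\Delta_{x,z}(y')|\le L^2|z-x|\,|\Psi_{x_0}(y)-\Psi_{x_0}(y')| .
\end{equation}
So the difference quotients $\Delta_{x,x+tv}/t$ are equi-Lipschitz on $\Y$. Whenever $\Psi_x$ exists, they converge uniformly to $\ip{v}{\Psi_x}$ as $t\to0$.

\begin{Def}\label{def: Loeper}
An admissible cost satisfies \emph{Loeper's property} if, for all $y_0,y\in\Y$ and every $c$-segment $(x_t)$ with respect to $y_0$,
\begin{equation}\label{eqn: Loeper}
-c(x_t,y)+c(x_t,y_0)\le\max_{i=0,1}\{-c(x_i,y)+c(x_i,y_0)\}.
\end{equation}
It satisfies the \emph{dual property} at a regular point $x_0$ if, for all $x_1\in\X$ and every $c$-segment $(y_t)$ with respect to $x_0$,
\begin{equation}\label{eqn: dual}
\Delta_{x_0,x_1}(y_t)\le\max_{i=0,1}\Delta_{x_0,x_1}(y_i).
\end{equation}
\end{Def}

\begin{Lem}\label{lem: duality}
Let $c$ be admissible. Loeper's property implies the dual property at every regular point. Conversely, the dual property at a dense set of regular points implies Loeper's property.
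\end{Lem}
\begin{proof}
We use the following fact. Let $F$ be continuous on a convex body $K$. Suppose that, for a dense set of $p_0\in K$, the set $\{F\le F(p_0)\}$ lies in a closed half-space with $p_0$ on its boundary. Then $F$ is quasi-convex. Otherwise, for some $a$, the convex hull $H$ of $\{F<a\}$ contains a point where $F>a$. Since $H$ has non-empty interior, the dense set contains a point $p_0\in\Int{H}$ with $F(p_0)>a$. The half-space at $p_0$ then contains $H$, which is impossible.

Assume Loeper's property. Fix a regular $x_0$, a point $x_1\ne x_0$, and $y_0\in\Y$. Let $(x_t)$ be the $c$-segment with respect to $y_0$, and let $v$ be a limit point of $(x_t-x_0)/|x_t-x_0|$ as $t\to0$. If $\Delta_{x_0,x_1}(y)\le\Delta_{x_0,x_1}(y_0)$, then \eqref{eqn: Loeper} gives $\Delta_{x_0,x_t}(y)\le\Delta_{x_0,x_t}(y_0)$. Hence $\ip{v}{\Psi_{x_0}(y)-\Psi_{x_0}(y_0)}\le0$. The fact above, applied on $[\Y]_{x_0}$, gives \eqref{eqn: dual}.

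For the converse, fix $y_0\ne y_1$ and put $F=-c(\cdot,y_1)+c(\cdot,y_0)$. Suppose the dual property holds at $x_0$. Let $(y_t)$ be the $c$-segment with respect to $x_0$, and let $v$ be a limit point of $(y_t-y_0)/|y_t-y_0|$. If $F(x)\le F(x_0)$, then \eqref{eqn: dual} gives $\Delta_{x_0,x}(y_t)\le\Delta_{x_0,x}(y_0)$. Hence $\ip{v}{-D_yc(x,y_0)+D_yc(x_0,y_0)}\le0$. We conclude by applying the fact on $[\X]_{y_0}$.
\end{proof}

\subsection{$c$-convex functions}
Let $c$ be continuous. A function $\phi:\X\to\R$ is \emph{$c$-convex} if it is a supremum of functions of the form $-c(\cdot,y)+h$. For any $\phi$ we put
\begin{equation*}
\partial^c\phi(x)=\{y\in\Y\mid \Delta_{x,z}(y)\le\phi(z)-\phi(x)\text{ for all }z\in\X\}.
\end{equation*}
Since $\Y$ is compact, $\phi$ is $c$-convex if and only if $\partial^c\phi(x)\ne\emptyset$ for all $x$.

\begin{Lem}\label{lem: three}
Let $c$ be continuous. A function $\phi$ is alternative $c$-convex if and only if, for all $x,z_0,z_1\in\X$, there is $y\in\Y$ with
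\begin{equation}\label{eqn: three}
\Delta_{x,z_i}(y)\le\phi(z_i)-\phi(x),\qquad i=0,1 .
\end{equation}
Such a function satisfies $|\phi(z)-\phi(x)|\le\|\Delta_{x,z}\|_\infty$. It is $c$-convex as soon as $\partial^c\phi(x)\neq\emptyset$ for a dense set of $x$.
\end{Lem}
\begin{proof}
Let $X_i=(z_i,\phi(z_i))$. Maximizing first over $h$ gives
\begin{equation*}
F_{X_0X_1}(x)=\max_{y\in\Y}\min_{i=0,1}\{\phi(z_i)-\Delta_{x,z_i}(y)\},
\end{equation*}
which proves the first claim. By \eqref{eqn: three}, $\phi(x)-\phi(z)\le\|\Delta_{x,z}\|_\infty$, and we may exchange $x$ and $z$. Hence $\phi$ is continuous, and the set of $x$ with $\partial^c\phi(x)\ne\emptyset$ is closed.
\end{proof}

Loeper's obstruction to continuity \cite{Loe09} persists for admissible costs.

\begin{Lem}\label{lem: discontinuous}
Let $c$ be admissible and violate Loeper's property, and let $\mu$ be normalized Lebesgue measure on $\X$. There is a probability measure on $\Y$ with smooth positive density such that no optimal map from $\mu$ to it is continuous on $\Int{\X}$.
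\end{Lem}
\begin{proof}
By Lemma \ref{lem: duality}, \eqref{eqn: dual} fails for some $x_0$, $x_1$ and $y_t$. Put $\phi(x)=\max_i\Delta_{x_0,x}(y_i)$. Differentiating at $x_0$ shows that $\partial^c\phi(x_0)$ lies in the $c$-segment from $y_0$ to $y_1$. It contains both end points and omits $y_t$. So it is covered by disjoint open sets $O_0\ni y_0$ and $O_1\ni y_1$.

Let $T(x)\in\{y_0,y_1\}$ be a Borel choice of maximizer in the definition of $\phi$. Choose measures $\nu_k$ with smooth positive densities that converge weakly to $\nu=T_\#\mu$. We use Kantorovich duality \cite[Theorem 5.10]{Vil09}. It gives $c$-convex minimizers $\phi_k$ of $\int\psi\,d\mu+\int\max_x\{-c(x,\cdot)-\psi(x)\}\,d\nu_k$, and says that optimal plans are concentrated on the graph of the $c$-subdifferential of every such minimizer. It also shows that $T$ is optimal.

Normalize $\phi_k(x_0)=0$. A subsequence converges uniformly to a minimizer $\phi_\infty$ for $\nu$. Then $D\phi_\infty(x)=\Psi_x(T(x))=D\phi(x)$ almost everywhere, so $\phi_\infty=\phi$. By compactness, there is a ball $B\subset\Int{\X}$ about $x_0$ with $\partial^c\phi_k(B)\subset O_0\cup O_1$ for large $k$. Since $\Psi_{x_0}(y_0)\ne\Psi_{x_0}(y_1)$, this ball contains regular points $z_i$ with $\partial^c\phi(z_i)=\{y_i\}$. Thus $\partial^c\phi_k(z_i)\subset O_i$ for large $k$. A continuous optimal map from $\mu$ to $\nu_k$ would be a selection of $\partial^c\phi_k$ on all of $B$, and would map $B$ onto a disconnected set.
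\end{proof}

\section{Alternative $c$-convex functions and recurrent slopes}\label{sec: slopes}

In this section $c$ is only assumed continuous, $\X$ is the closure of its interior, and $\phi$ is a fixed alternative $c$-convex function.

\subsection{The cone of secants}
For $x\in\X$, let $\K_x$ be the closure in $C(\Y)\times\R$ of the set
\begin{equation*}
\{\lambda\,(\Delta_{x,z},\ \phi(z)-\phi(x))\mid \lambda\ge0,\ z\in\X\}.
\end{equation*}

\begin{Lem}\label{lem: cone}
Let $x\in\X$.
\begin{enumerate}
\item If $(f_0,s_0),(f_1,s_1)\in\K_x$, there is $y\in\Y$ with $f_0(y)\le s_0$ and $f_1(y)\le s_1$.
\item $\K_x\cap(-\K_x)$ is the graph of a function $\sigma_x$ defined on a subset of $C(\Y)$, and $\sigma_x(\lambda f)=\lambda\sigma_x(f)$ for $\lambda\in\R$.
\item Let $y_0\in\Y$. If each secant $\Delta_{x,z}$ is a uniform limit of functions $f$ with $\sigma_x(f)=f(y_0)$, then $y_0\in\partial^c\phi(x)$.
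\end{enumerate}
\end{Lem}
\begin{proof}
The two inequalities in \eqref{eqn: three} can be multiplied by independent non-negative numbers. They pass to uniform limits because $\Y$ is compact. This proves the first claim.

If $(-f,-s)$ and $(f,s')$ belong to $\K_x$, the first claim gives a point $y$ with $s\le f(y)\le s'$. The second claim follows. In the third, closedness gives $(-\Delta_{x,z},-\Delta_{x,z}(y_0))\in\K_x$. Since $(\Delta_{x,z},\phi(z)-\phi(x))\in\K_x$, we obtain $\Delta_{x,z}(y_0)\le\phi(z)-\phi(x)$.
\end{proof}

\begin{Lem}\label{lem: Choquet}
There is a dense set $G\subset\X$ with the following property. If $x_k\to x\in G$, $\zeta_k\in\K_{x_k}$ and $\zeta_k\to\zeta$, then $\zeta\in\K_x$.
\end{Lem}
\begin{proof}
Let $O$ run through a countable base of $C(\Y)\times\R$, and put $G_O=\{x\mid\K_x\cap O\ne\emptyset\}$. This set is relatively open in $\X$, because $c$ and $\phi$ are continuous. By Baire's theorem, $G=\X\setminus\bigcup_O(\overline{G_O}\setminus G_O)$ is dense. In the situation of the lemma, $\zeta\in O$ implies $x\in\overline{G_O}$, and so $x\in G_O$. Thus every neighborhood of $\zeta$ meets the closed set $\K_x$.
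\end{proof}

\subsection{Recurrent slopes}

\begin{Def}\label{def: recurrent}
A map $\Phi\in C(\Y;\Rn)$ is a \emph{recurrent slope} of $c$ if, for every non-empty open $U\subset\Int{\X}$ and every $\delta>0$, there is a ball $\overline{B_r(z)}\subset U$ with
\begin{equation}\label{eqn: recurrent}
\max_{|v|\le1}\big\|r^{-1}\Delta_{z,z+rv}-\ip{v}{\Phi}\big\|_\infty<\delta .
\end{equation}
\end{Def}

A uniform limit of recurrent slopes is again a recurrent slope.

\begin{Lem}\label{lem: linear}
Let $x\in G$ and let $\Phi$ be a recurrent slope. Then $\sigma_x(\ip{v}{\Phi})$ is defined for all $v\in\Rn$ and is linear in $v$. If $\Phi(\Y)$ is convex, there is $y_0\in\Y$ such that $\sigma_x(\ip{v}{\Phi})=\ip{v}{\Phi(y_0)}$ for all $v$.
\end{Lem}
\begin{proof}
Choose balls $\overline{B_{r_k}(z_k)}\subset B_{1/k}(x)\cap\Int{\X}$ that satisfy \eqref{eqn: recurrent} with $\delta=1/k$. For $|u|\le1$ and $|u+v|\le1$, put $a_k=z_k+r_ku$, $b_k=z_k+r_k(u+v)$ and
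\begin{equation*}
s_k(u,v)=r_k^{-1}(\phi(b_k)-\phi(a_k)).
\end{equation*}
The pair $(r_k^{-1}\Delta_{a_k,b_k},s_k(u,v))$ belongs to $\K_{a_k}$, and its negative belongs to $\K_{b_k}$. Its first entry converges uniformly to $\ip{v}{\Phi}$, and its second is bounded by Lemma \ref{lem: three}. By Lemma \ref{lem: Choquet}, all its limit points lie in $\K_x\cap(-\K_x)$. Hence $\sigma_x(\ip{v}{\Phi})$ is defined and equals $\lim_k s_k(u,v)$.

The identity $s_k(0,u+v)=s_k(0,u)+s_k(u,v)$ now gives additivity for short vectors. By homogeneity, $\sigma_x(\ip{v}{\Phi})=\ip{v}{q_0}$ for some $q_0\in\Rn$ and all $v$. Lemma \ref{lem: cone} gives $\min_\Y\ip{v}{\Phi}\le\ip{v}{q_0}$ for all $v$. If $\Phi(\Y)$ is convex, it therefore contains $q_0$.
\end{proof}

The next lemma shows that nearby slopes select the same point $y_0$.

\begin{Lem}\label{lem: evaluation}
Let $\Y$ be smooth, let $\Phi\in V$ be injective with convex image, and let $0<\eta\le\infty$. Suppose that every element of $B_\eta(\Phi)\subset V$ is a recurrent slope. Then, for each $x\in G$, there is $y_0\in\Y$ such that
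\begin{equation*}
\sigma_x(\ip{v}{\Psi})=\ip{v}{\Psi(y_0)}\qquad\text{for all } v\in\Rn,\ \Psi\in B_\eta(\Phi).
\end{equation*}
\end{Lem}
\begin{proof}
Let $y_0$ be the point that Lemma \ref{lem: linear} gives for $\Phi$, and put $q_0=\Phi(y_0)$.

\emph{Step 1)} Fix $g\in C^2(\Y)$. If $e\ne0$ and $|e|\,\|g\|<\eta$, then $\Phi+ge$ is recurrent. Hence
\begin{equation*}
v\mapsto\sigma_x(\ip{v}{\Phi}+\ip{v}{e}g)-\ip{v}{q_0}
\end{equation*}
is linear. It vanishes on $e^\perp$, so $\sigma_x(\ip{v}{\Phi}+g)-\ip{v}{q_0}$ is constant on the hyperplane $\{v\mid\ip{v}{e}=1\}$. Since $n\ge2$, any two of these hyperplanes meet a common third one. The constant is therefore independent of $e$, and we call it $m(g)$. Taking $e=v/|v|^2$, we obtain
\begin{equation}\label{eqn: m}
\sigma_x(\ip{v}{\Phi}+g)=\ip{v}{q_0}+m(g)\qquad\text{if } v\ne0 \text{ and } \|g\|<\eta|v| .
\end{equation}

\emph{Step 2)} Clearly $m(0)=0$. Given $g_1,g_2$, apply Lemma \ref{lem: linear} to $\Phi+\delta(g_1e_1+g_2e_2)$ with $\delta>0$ small. By \eqref{eqn: m}, $m(\delta v^1g_1+\delta v^2g_2)$ is linear in $v$. Thus $m$ is a linear functional on $C^2(\Y)$.

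\emph{Step 3)} Let $|v|=1$ and $P_v=\{y\in\Y\mid\ip{v}{\Phi(y)-q_0}=0\}$. For large $R$, apply the first claim of Lemma \ref{lem: cone} to the functions $-\ip{v}{\Phi}$ and $\ip{Rv}{\Phi}+g$, paired with their values under $\sigma_x$. It gives $y_R\in\Y$ with
\begin{equation*}
0\le R\,\ip{v}{\Phi(y_R)-q_0}\le m(g)-g(y_R).
\end{equation*}
Any limit point $y$ of $y_R$ as $R\to\infty$ lies in $P_v$ and satisfies $g(y)\le m(g)$. Applying this also to $-g$, we find
\begin{equation*}
\min_{P_v}g\le m(g)\le\max_{P_v}g .
\end{equation*}
In particular $m(1)=1$, $|m(g)|\le\|g\|_\infty$, and $m(g)=0$ if $g$ vanishes on some $P_v$.

A polynomial $g$ in the components of $\Phi$ can be written as $g(y_0)+\sum_i\ip{e_i}{\Phi-q_0}g_i$ with $g_i\in C^2(\Y)$. Hence $m(g)=g(y_0)$ for these polynomials. They are uniformly dense, because $\Phi$ is injective, so $m(g)=g(y_0)$ for all $g\in C^2(\Y)$. The lemma follows from \eqref{eqn: m} with $g=\ip{v}{\Psi-\Phi}$.
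\end{proof}

\subsection{Two examples}

\begin{proof}[Proof of Theorem \ref{thm: generic}]
The chord property is invariant under homeomorphisms of $\X$ and of $\Y$, so we may assume that both are the closed unit ball.

Fix $\Phi$, $U$ and $\delta$. The continuous costs for which \eqref{eqn: recurrent} holds on some closed ball in $U$ form an open set. This set is also dense. Indeed, take $z\in U$ and a continuous cutoff $0\le\chi\le1$ that equals $1$ near $z$ and is supported in a small ball about $z$. Then replace $c$ by
\begin{equation*}
(1-\chi(x))\,c(x,y)+\chi(x)\big(c(z,y)-\ip{x-z}{\Phi(y)}\big).
\end{equation*}
Intersect these sets over countably many triples $(\Phi,U,\delta)$. We get a dense $G_\delta$ set of costs for which every element of $C(\Y;\Rn)$ is recurrent.

For such a cost, apply Lemma \ref{lem: evaluation} with $\Phi(y)=y$ and $\eta=\infty$. For each $x\in G$, it gives $y_0$ with $\sigma_x(f)=f(y_0)$ for all $f\in C^2(\Y)$. These functions are dense in $C(\Y)$. By Lemmas \ref{lem: cone} and \ref{lem: three}, $\phi$ is $c$-convex.
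\end{proof}

Functions $w$ as in Theorem \ref{thm: explicit} exist. List all pairs $(I_j,a_j)$ of an open subinterval of $[0,1]$ with rational ends and a rational number in $[-1,1]$. Choose disjoint nowhere dense compact sets $C_j\subset I_j$ of positive measure. Let $w$ be a primitive of $\sum_ja_j\mathbf{1}_{C_j}$ on $[0,1]$, extended to be even and $2$-periodic.

\begin{proof}[Proof of Theorem \ref{thm: explicit}]
Put $W(x)=\epsilon(w(x^2+x^1)-w(x^2-x^1))$ and
\begin{equation*}
Q=\{\epsilon(a+a')e_1+\epsilon(a-a')e_2\mid a,a'\in[-1,1]\},\qquad \Phi_\xi(y)=y+(y^1)^2\xi .
\end{equation*}
Every $\xi\in Q$ satisfies $|\xi|\le2\epsilon\le\frac14$. Taking for $a,a'$ difference quotients of $w$, we see that $W(z)-W(x)=\ip{z-x}{\xi}$ for some $\xi\in Q$. So every secant has the form $\Delta_{x,z}=\ip{z-x}{\Phi_\xi}$. At points where $w'(x^2\pm x^1)$ both exist, $\Psi_x=\Phi_\xi$ with $\xi=DW(x)\in Q$. On every open set these values of $\xi$ are dense in $Q$. Hence every $\Phi_\xi$ with $\xi\in Q$ is recurrent.

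\emph{Step 1) Admissibility.} The maps $\Phi_\xi$ and $-D_yc(\cdot,y):x\mapsto x+2y^1W(x)e_1$ differ from the identity by maps with Lipschitz constant at most $4\epsilon\le\frac12$. This gives the bi-Lipschitz bounds and the bound on $D^2_{xy}c+I$. Since $W$ vanishes on the faces $x^1=0$ and $x^1=1$, we have $[\X]_y=\X$.

To see that $\Phi_\xi(\Y)$ is convex, we argue as in \cite{Pol01}. Let $y\pm d\in\Y$. The midpoint of their images is $\Phi_\xi(y)+(d^1)^2\xi$. The closed ball of radius $|d|^2/2$ about $y$ lies in $\Y$. By the contraction principle, its image contains the closed ball of radius $|d|^2/4$ about $\Phi_\xi(y)$, and hence contains the midpoint.

\emph{Step 2) The chord property.} Let $x\in G$. Lemma \ref{lem: linear}, applied to $\Phi_0$, gives $y_0\in\Y$ with $\sigma_x(\ip{v}{\cdot})=\ip{v}{y_0}$. For $\xi\in Q$, the function
\begin{equation*}
\Lambda_\xi(v)=\sigma_x(\ip{v}{\Phi_\xi})-\ip{v}{\Phi_\xi(y_0)}
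\end{equation*}
is linear and vanishes on $\xi^\perp$.

Now $f=\ip{e_1}{\Phi_\xi}$ is an increasing function of $y^1$. Lemma \ref{lem: cone} gives $y$ with $y^1\ge y_0^1$ and $f(y)\le\sigma_x(f)$, so $f(y_0)\le\sigma_x(f)$. Changing both signs gives the opposite inequality. Thus $\Lambda_\xi(e_1)=0$, and $\Lambda_\xi=0$ whenever $\xi^1\ne0$. Such $\xi$ are dense in $Q$, so Lemma \ref{lem: cone} gives $y_0\in\partial^c\phi(x)$. By Lemma \ref{lem: three}, $\phi$ is $c$-convex.

\emph{Step 3) Failure of Loeper's property.} Take a regular point $x_0$ with $\xi=DW(x_0)\in Q$, and $x_1=x_0+\tau e_2\in\X$. Then
\begin{equation*}
\Delta_{x_0,x_1}(y)=\tau\ip{e_2}{\Phi_\xi(y)}-\kappa\,(y^1)^2,\qquad \kappa=W(x_0)+\tau\ip{e_2}{\xi}-W(x_1).
\end{equation*}
We can choose $x_0$ close to the origin, $\tau$ close to $1$, and $\xi$ close to $2\epsilon e_2$. Then $\kappa$ is as close to $2\epsilon$ as we wish.

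The set $\Phi_\xi(\Y)$ contains $\overline{B_{1/2}(0)}$, so $\Phi_\xi(y_t)=(t-\frac12)e_1$ defines a $c$-segment with respect to $x_0$. We have $y_{1/2}=0$, and $|y^1|\ge\frac25$ at both end points. Therefore
\begin{equation}\label{eqn: example defect}
\Delta_{x_0,x_1}(y_{1/2})-\max_{i=0,1}\Delta_{x_0,x_1}(y_i)\ge\frac{4\kappa}{25}\ge\frac{\epsilon}{4}.
\end{equation}
By Lemma \ref{lem: duality}, Loeper's property fails.
\end{proof}

\section{Modifications of a smooth cost}\label{sec: modify}

In this section $c_0$ is as in the first part of Theorem \ref{thm: main}. In detail, $c_0$ is $C^\infty$ near $\X\times\Y$, and $D^2_{xy}c_0$ is invertible. For each $y\in\Y$, the map $-D_yc_0(\cdot,y)$ is injective on $\X$ with convex image. The boundary of $\Y$ is smooth, and all the slopes $\Psi^0_x=-D_xc_0(x,\cdot)$, $x\in\X$, belong to
\begin{equation*}
\U=\{\Psi\in V\mid \Psi \text{ is a diffeomorphism of $\Y$ onto a uniformly convex body}\}.
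\end{equation*}
Uniformly convex means that the boundary has positive definite second fundamental form. We write $\Delta^0_{x,z}$ for the secants of $c_0$.

If $\Psi'$ is close to $\Psi\in\U$, then $\Psi'\circ\Psi^{-1}$ is $C^2$ close to the identity on a uniformly convex body. So $\U$ is open, and the bi-Lipschitz constant is locally bounded on $\U$. Since $\X$ is connected, all the $\Psi^0_x$ lie in one connected component of $\U$, which we call $\U_0$.

\subsection{Secants of a smooth cost}
We first show that every secant of $c_0$ is a linear function in coordinates in which $\Y$ is uniformly convex. No form of the MTW condition is needed for this.

\begin{Lem}\label{lem: secant}
For distinct $x_0,x_1\in\X$, there is $\Psi\in\U_0$ with $\Delta^0_{x_0,x_1}=\ip{x_1-x_0}{\Psi}$.
\end{Lem}
\begin{proof}
Call a smooth function $g$ on $\Y$ a \emph{height function} if $Dg$ never vanishes, and each critical point of $g|_{\partial\Y}$ is non-degenerate and is either the unique maximum point or the unique minimum point of $g$ on $\Y$. By uniform convexity, $\ip{v}{\Psi^0_x}$ is a height function for $v\ne0$.

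\emph{Step 1)} We show that $g=\Delta^0_{x_0,x_1}$ is a height function. Its gradient does not vanish, since $D_yc_0(\cdot,y)$ is injective. Let $y_*$ be a critical point of $g|_{\partial\Y}$. After exchanging $x_0$ and $x_1$ if necessary, $Dg(y_*)$ is an outer normal of $\Y$.

Let $(x_t)$ be the $c_0$-segment from $x_0$ to $x_1$ with respect to $y_*$. It is smooth by the inverse function theorem. Put $h_t=\ip{\dot x_t}{\Psi^0_{x_t}}$. Then
\begin{equation*}
g=\int_0^1h_t\,dt,\qquad Dh_t(y_*)=-\frac{d}{dt}D_yc_0(x_t,y_*)=Dg(y_*).
\end{equation*}
The second identity says that $\dot x_t$ is an outer normal of $\Psi^0_{x_t}(\Y)$ at $\Psi^0_{x_t}(y_*)$. So $y_*$ is the unique maximum point of $h_t$, and the Hessian of $h_t|_{\partial\Y}$ is negative definite there. Both properties pass to the integral $g$.

\emph{Step 2)} Now let $(x_t)$ be any $c_0$-segment from $x_0$ to $x_1$. Put $g_t=t^{-1}\Delta^0_{x_0,x_t}$ for $t>0$, and $g_0=\ip{\dot x_0}{\Psi^0_{x_0}}$. By Step 1, this is a smooth family of height functions. By the implicit function theorem, the maximum and minimum points $y^\pm(t)\in\partial\Y$ depend smoothly on $t$. Hence
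\begin{equation*}
f_t=\frac{g_t-\min g_t}{\max g_t-\min g_t}
\end{equation*}
is also a smooth family of height functions. We claim that there is a smooth time-dependent vector field $\xi_t$ on $\Y$, tangent to $\partial\Y$, such that
\begin{equation}\label{eqn: Moser}
\partial_tf_t+\ip{\xi_t}{Df_t}=0 .
\end{equation}

By a partition of unity, it suffices to solve \eqref{eqn: Moser} locally in $[0,1]\times\Y$. Away from the curves $(t,y^\pm(t))$, there is a local field tangent to $\partial\Y$ along which $f_t$ has non-zero derivative. A multiple of this field solves \eqref{eqn: Moser}.

Near a point of one of the two curves, use coordinates $(u^1,\dots,u^{n-1},s)$ in which $\Y=\{s\ge0\}$. Put $a_i=\partial_{u^i}f_t$ for $i<n$, and $a_n=s\,\partial_sf_t$. On the curve, the Jacobian of $a$ with respect to $(u,s)$ is block triangular, with invertible diagonal blocks $D^2_{uu}f_t$ and $\partial_sf_t$. So $(t,a)$ are local coordinates, in which the curve is $\{a=0\}$ and $\Y$ is a half-space. The function $\partial_tf_t$ vanishes on the curve, because $f_t(y^\pm(t))$ is constant and $y^\pm(t)$ is critical for $f_t|_{\partial\Y}$. By Taylor's formula, $\partial_tf_t=-\sum_i\zeta_ia_i$ with smooth $\zeta_i$. Then $\xi=\sum_{i<n}\zeta_i\partial_{u^i}+\zeta_ns\,\partial_s$ solves \eqref{eqn: Moser}.

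\emph{Step 3)} The flow $\Theta_t$ of $\xi_t$ consists of diffeomorphisms of $\Y$, and $f_t\circ\Theta_t=f_0$. Thus $g_1=\alpha\,g_0\circ\Theta_1^{-1}+\beta$ for some $\alpha>0$ and $\beta\in\R$. Since $n\ge2$, there is a matrix $M$ with $\det M>0$ and $M^T(x_1-x_0)=\alpha\dot x_0$. Choose $p\in\Rn$ with $\ip{x_1-x_0}{p}=\beta$, and put
\begin{equation*}
\Psi=M\,\Psi^0_{x_0}\circ\Theta_1^{-1}+p .
\end{equation*}
Then $\ip{x_1-x_0}{\Psi}=g_1=\Delta^0_{x_0,x_1}$. Deforming $M$ to $I$, $p$ to $0$ and $\Theta_1$ to $\Theta_0$ joins $\Psi$ to $\Psi^0_{x_0}$ inside $\U$.
\end{proof}

For an open set $\D\subset V$ and $\eta>0$, put $\D_\eta=\{\Psi\mid B_\eta(\Psi)\subset\D\}$.

\begin{Def}
A cost $c$ is \emph{$\D$-strict} if the map $x\mapsto c(x,\cdot)\in C^2(\Y)$ is continuous on $\X$ and $C^1$ on $\Int{\X}$, and there is $\eta>0$ such that
\begin{enumerate}
\item $\Psi_x\in\D_\eta$ for all $x\in\Int{\X}$;
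\item for all distinct $x,x'\in\X$, there is $\Psi\in\D_\eta$ with $\Delta_{x,x'}=\ip{x'-x}{\Psi}$.
\end{enumerate}
\end{Def}

\begin{Lem}\label{lem: D}
There are $L$ and a bounded, open, connected set $\D\subset\U_0$ of $L$-bi-Lipschitz maps such that $c_0$ is $\D$-strict.
\end{Lem}
\begin{proof}
Let $\Sigma\subset\Rn\times C^2(\Y)$ consist of the pairs $|x'-x|^{-1}(x'-x,\Delta^0_{x,x'})$ with $x\ne x'$, and the pairs $(v,\ip{v}{\Psi^0_x})$ with $|v|=1$. Since $c_0$ is smooth, $\Sigma$ is compact.

By Lemma \ref{lem: secant}, each $(v,f)\in\Sigma$ satisfies $f=\ip{v}{\Psi}$ for some $\Psi\in\U_0$. For $(v',f')\in\Sigma$ near $(v,f)$, the map
\begin{equation*}
\Psi'=\Psi+(f'-\ip{v'}{\Psi})\,v'
\end{equation*}
depends continuously on $(v',f')$, lies in $\U_0$, and satisfies $f'=\ip{v'}{\Psi'}$. Covering $\Sigma$ by finitely many compact neighborhoods, we find a compact set $\mathcal{C}\subset\U_0$ that contains such a map for every element of $\Sigma$. We add all the $\Psi^0_x$ to $\mathcal{C}$.

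Cover $\mathcal{C}$ by finitely many balls in $\U_0$ on which the bi-Lipschitz constant is bounded. Join their centers by paths in $\U_0$, and cover the paths by finitely many further such balls centered on them. Let $\D$ be the union of all these balls. Since $\mathcal{C}$ is compact, it lies in $\D_\eta$ for some $\eta>0$.
\end{proof}

\subsection{Inserting a slope}
We fix $\D$ and $L$ as in Lemma \ref{lem: D}. The next lemma changes the slope at one point to any element of $\D$, while keeping control of the secants at all scales.

\begin{Lem}\label{lem: insert}
Let $c$ be $\D$-strict, $z\in\Int{\X}$ and $\Phi\in\D$. For every small enough $\rho>0$, there is a $\D$-strict cost $\tilde c$ whose slope at $z$ is $\Phi$, which equals $c$ for $|x-z|\ge\rho$, and which satisfies
\begin{equation*}
\sup_{x\in\X}\|\tilde c(x,\cdot)-c(x,\cdot)\|\le\rho\,\diam{\D}.
\end{equation*}
\end{Lem}
\begin{proof}
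We may assume that $z$ is the origin. Take a $C^1$ path $\Gamma:[0,1]\to\D$ from $\Psi_z$ to $\Phi$. Choose $\eta$ small enough that it works for $c$ and that the path lies in $\D_\eta$. Put $\delta=\eta/4$. Let $\rho$ be so small that $\overline{B_\rho(0)}\subset\Int{\X}$ and $\|\Psi_x-\Psi_z\|\le\delta$ on this ball.

Since $\int_0^\rho dr/r=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\rho,\infty)$, and satisfies $r|\chi'(r)|\max\|\Gamma'\|\le\delta$. Define
\begin{equation*}
E(r)=\Gamma(\chi(r))-\Psi_z,\qquad \tilde c(x,\cdot)=c(x,\cdot)-\ip{x}{E(|x|)} .
\end{equation*}
Then $r\|E'(r)\|\le\delta$. All the claims except strictness are immediate.

For $0<|x|<\rho$, the slope of $\tilde c$ at $x$ is
\begin{equation*}
\Psi_x+E(|x|)+\ip{x}{E'(|x|)}\frac{x}{|x|}.
\end{equation*}
It is within $2\delta$ of $\Gamma(\chi(|x|))$, and so belongs to $\D_{\eta/2}$.

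For the secants, we may assume $|x|\le|x'|$. With $v=x'-x\neq0$, the secant of $\tilde c$ is
\begin{equation*}
\Delta_{x,x'}+\ip{v}{E(|x'|)}+h,\qquad h=\ip{x}{E(|x'|)-E(|x|)} .
\end{equation*}
We have $h=0$ if $x=0$, and otherwise
\begin{equation*}
\|h\|\le|x|\int_{|x|}^{|x'|}\frac{\delta}{r}\,dr\le\delta|v| .
\end{equation*}
The sum of the first two terms has the form $\ip{v}{\Psi}$, where $\Psi$ is within $\delta$ of an element of $\D_\eta$. If $|x'|\ge\rho$, this holds because $E(|x'|)=0$ and $c$ is strict. If $|x'|<\rho$, take $\Psi=\int_0^1\Psi_{x+tv}\,dt+E(|x'|)$, which is within $\delta$ of $\Gamma(\chi(|x'|))$. In both cases the secant of $\tilde c$ equals $\ip{v}{\Psi+hv/|v|^2}$, and $\Psi+hv/|v|^2\in\D_{\eta/2}$.
\end{proof}

\section{Proof of the main theorem}

\subsection{The first part of the main theorem}\label{subsec: first}

\begin{proof}[Proof of Theorem \ref{thm: main}, part 1]
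Let $\D$ and $L$ be as in Lemma \ref{lem: D}, and put $d=\diam{\D}$. We add $\partial\X$ to $Z$. If $c_0$ violates \eqref{eqn: Loeper} at points $x_0,x_1,x_t$, we add these three points as well. The set $Z$ is still closed and nowhere dense.

\emph{Step 1) Construction.} Take a countable base of non-empty open subsets of $\Int{\X}$ and a countable dense subset of $\D$. Let $(U_k,\Phi_k)_{k\ge1}$ list every pair from these two families infinitely often. We construct $\D$-strict costs $c_k$ and radii $r_k>0$ by induction.

Given $c_{k-1}$, pick $z_k\in U_k\setminus Z$. Apply Lemma \ref{lem: insert} at $z_k$ with the slope $\Phi_k$, and with a radius $\rho_k$ so small that
\begin{equation*}
B_{\rho_k}(z_k)\subset U_k\setminus Z,\qquad \rho_k\le2^{-k}\min\{\epsilon/d,\ r_1,\dots,r_{k-1}\}.
\end{equation*}
Call the result $c_k$. Its slope at $z_k$ is $\Phi_k$. So we can choose $r_k<\rho_k$ such that $c_k$ satisfies \eqref{eqn: recurrent} on $\overline{B_{r_k}(z_k)}$, with $\Phi=\Phi_k$ and $\delta=2^{-k}$.

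The maps $x\mapsto c_k(x,\cdot)\in C^2(\Y)$ converge uniformly, and define a cost $c$. It equals $c_0$ on $Z\times\Y$, and
\begin{equation}\label{eqn: tail}
\sup_x\|c(x,\cdot)-c_0(x,\cdot)\|\le\epsilon,\qquad \sup_x\|c(x,\cdot)-c_k(x,\cdot)\|\le2^{-k}d\,r_k\quad(k\ge1).
\end{equation}

\emph{Step 2) Admissibility.} Because $\D$ is bounded, the maps $x\mapsto c_k(x,\cdot)\in C^2(\Y)$ are uniformly Lipschitz. So is their limit, and in particular $c$ is Lipschitz.

If a secant of $c_k$ is $\ip{x'-x}{\Psi}$ with $\Psi\in\D$, its gradient is $D\Psi^T(x'-x)$, and the singular values of $D\Psi$ lie in $[1/L,L]$. Hence $-D_yc_k(\cdot,y)$ is $L$-bi-Lipschitz, and so is $-D_yc(\cdot,y)$.

Compose the latter map with the inverse of $-D_yc_0(\cdot,y)$. We get a continuous injection of the convex body $K=-D_yc_0(\X,y)$ into $\Rn$ that fixes $\partial K$ pointwise. Its image contains $K$, by the no-retraction theorem. The image of $\Int{K}$ is connected, meets $\Int{K}$ and avoids $\partial K$, so it lies in $K$. Thus $[\X]_y=K$, and Condition \ref{cond: y} holds.

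Put $S_k=\Int{\X}\setminus\bigcup_{j>k}B_{\rho_j}(z_j)$. The volumes of the balls are summable, so almost every $x\in\Int{\X}$ is a density point of some $S_k$. The Lipschitz map $x\mapsto c(x,\cdot)-c_k(x,\cdot)$ vanishes on $S_k$, and therefore has derivative zero at such a point. So $x\mapsto c(x,\cdot)\in C^2(\Y)$ is differentiable there, with the same slope as $c_k$. This slope lies in $\D$. Condition \ref{cond: x} and the claims about the mixed Hessians follow.

If we added $x_0,x_1,x_t$ to $Z$, then $c(x,\cdot)=c_0(x,\cdot)$ at these three points. So $x_t$ is still on the $c$-segment from $x_0$ to $x_1$, and \eqref{eqn: Loeper} fails for $c$ by the same amount as for $c_0$.

\emph{Step 3) The chord property.} By \eqref{eqn: tail}, $c$ satisfies \eqref{eqn: recurrent} on $\overline{B_{r_k}(z_k)}$, with $\Phi=\Phi_k$ and $\delta=2^{-k}(1+2d)$. Hence every $\Phi_k$ is a recurrent slope of $c$, and so is every element of $\D$.

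Let $\phi$ be alternative $c$-convex, and let $x$ belong to the set $G$ of Lemma \ref{lem: Choquet}. Each $\Psi\in\D$ is injective with convex image. So Lemma \ref{lem: linear} gives a unique $y(\Psi)\in\Y$ with $\sigma_x(\ip{v}{\Psi})=\ip{v}{\Psi(y(\Psi))}$ for all $v$. By Lemma \ref{lem: evaluation}, $y(\Psi)$ is locally constant. Since $\D$ is connected, it is a constant $y_0$.

Every secant of $c$ is a uniform limit of secants of the $c_k$, and these have the form $\ip{v}{\Psi}$ with $\Psi\in\D$. Lemma \ref{lem: cone} gives $y_0\in\partial^c\phi(x)$. Since $G$ is dense, $\phi$ is $c$-convex by Lemma \ref{lem: three}.
\end{proof}

\subsection{The second part of the main theorem}\label{subsec: second}

For an admissible cost and a regular point $x_0$, we measure the discontinuity of $D_xc$ by
\begin{equation*}
\omega(x_0)=\limsup_{x\to x_0,\ x\text{ regular}}\|\Psi_x-\Psi_{x_0}\|_\infty .
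\end{equation*}

\begin{Prop}\label{prop: defect}
Let $c$ be $L$-admissible and have the chord property. There is $C$, depending only on $L$ and $\Y$, such that
\begin{equation}\label{eqn: defect}
\Delta_{x_0,x_1}(y_t)\le\max_{i=0,1}\Delta_{x_0,x_1}(y_i)+C\,\omega(x_0)\,|x_1-x_0|
\end{equation}
for every regular $x_0$, every $x_1\in\X$, and every $c$-segment $(y_t)$ with respect to $x_0$.
\end{Prop}
\begin{proof}
We identify $\Y$ with $K=[\Y]_{x_0}$ through $\Psi_{x_0}$, and write $q_t=\Psi_{x_0}(y_t)$. The set $K$ has diameter at most $L\,\diam{\Y}$. It contains a ball $B_R(\bar q)$, where $R$ depends only on $L$ and $\Y$. It suffices to prove \eqref{eqn: defect} with an arbitrary $\rho>2\omega(x_0)$ in place of $\omega(x_0)$. If $3\rho>R$, this follows from \eqref{eqn: equi}. So we assume that $s=3\rho/R\le1$.

\emph{Step 1)} Put $q'_i=(1-s)q_i+s\bar q$ for $i=0,1$, and $q_*=(1-s)q_t+s\bar q$. Then $B_{3\rho}(q_i')\subset K$, and $q_*$ lies between $q_0'$ and $q_1'$. Define
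\begin{equation*}
A=\overline{B_\rho(q_0')}\cup\overline{B_\rho(q_1')},\qquad A'=\overline{B_{2\rho}(q_0')}\cup\overline{B_{2\rho}(q_1')},
\end{equation*}
\begin{equation*}
\psi(x)=\max_{A'}\Delta_{x_0,x},\qquad \ell(x)=\Delta_{x_0,x}(q_*).
\end{equation*}
If $\ell(x_1)\le\psi(x_1)$, then \eqref{eqn: equi} gives the desired inequality, with the error term $L^2(2s\,\diam{K}+2\rho)|x_1-x_0|$. We suppose that $\ell(x_1)>\psi(x_1)$ and seek a contradiction.

Choose $\rho'<\rho/2$ and a ball $B$ about $x_0$, with $\overline B\subset\Int{\X}$, such that $\|\Psi_x-\Psi_{x_0}\|_\infty\le\rho'$ for almost every $x\in B$. Since $c$ is Lipschitz,
\begin{equation*}
|\Delta_{x,z}(q)-\ip{z-x}{q}|\le\rho'|z-x|\qquad\text{for } x,z\in\overline B,\ q\in K .
\end{equation*}
On the other hand, $\min_{q\in A}\ip{z-x}{q}\le\ip{z-x}{q_*}-\rho|z-x|$. Therefore
\begin{equation}\label{eqn: near}
\min_A\Delta_{x,z}<\Delta_{x,z}(q_*)\qquad\text{for distinct } x,z\in\overline B .
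\end{equation}
Taking $z=x_0$ shows that $\psi>\ell$ on $\overline B\setminus\{x_0\}$. As $\psi(x_0)=\ell(x_0)=0$, we have $x_1\notin\overline B$.

For $z\ne x_0$, Condition \ref{cond: y} shows that $\Delta_{x_0,z}$ has no interior local maximum. Since $A'$ is a neighborhood of $A$, compactness gives $\gamma>0$ with
\begin{equation}\label{eqn: far}
\max_A\Delta_{x_0,z}\le\psi(z)-\gamma\qquad\text{for } z\in\X\setminus B .
\end{equation}

\emph{Step 2)} For $\delta>0$, define $\phi=\max\{\psi,\ell+\delta\}$ on $B$, and $\phi=\psi$ on $\X\setminus B$. The set $N=\{\phi>\psi\}$ shrinks to $x_0$ as $\delta\to0$. Fix $\delta$ so small that
\begin{equation}\label{eqn: cap}
\phi(x)-\Delta_{x_0,x}(q)\le\gamma\qquad\text{for } x\in N,\ q\in K .
\end{equation}

We check \eqref{eqn: three} for given $x,z_0,z_1$. If $x\notin N$, any $q\in A'$ that attains the maximum defining $\psi(x)$ belongs to $\partial^c\phi(x)$.

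Let $x\in N$. For $z\in B$ we have
\begin{equation*}
\Delta_{x,z}(q_*)=\ell(z)-\ell(x)\le\phi(z)-\phi(x).
\end{equation*}
For $z\notin B$ and every $q\in A$, \eqref{eqn: far} and \eqref{eqn: cap} give
\begin{equation*}
\Delta_{x,z}(q)\le\psi(z)-\gamma-\Delta_{x_0,x}(q)\le\phi(z)-\phi(x).
\end{equation*}
If both $z_0$ and $z_1$ lie in $B$, we use $q_*$. Otherwise at most one of them lies in $B\setminus\{x\}$, and \eqref{eqn: near} provides a point of $A$ that works for both. Thus $\phi$ is alternative $c$-convex.

\emph{Step 3)} By the chord property, there is $q\in\partial^c\phi(x_0)$. Since $\phi=\ell+\delta$ near $x_0$, differentiating at $x_0$ gives $q=q_*$. Hence $\ell(x_1)\le\phi(x_1)-\phi(x_0)=\psi(x_1)-\delta$, a contradiction.
\end{proof}

\begin{Rmk}
For the costs of Theorem \ref{thm: explicit} we have $L=2$ and $\omega\le4\epsilon$, while \eqref{eqn: example defect} gives an error of at least $\epsilon/4$. So $\omega(x_0)$ in \eqref{eqn: defect} cannot be replaced by $o(\omega(x_0))$.
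\end{Rmk}

\begin{proof}[Proof of Theorem \ref{thm: main}, part 2]
Assume Loeper's property, and let $\phi$ be alternative $c$-convex. By Lemma \ref{lem: three}, $\phi$ is Lipschitz. Let $x_0$ be a regular point at which $\phi$ is differentiable. For $x_1\in\X$, put
\begin{equation*}
S=\{\Psi_{x_0}(y)\mid y\in\Y,\ \Delta_{x_0,x_1}(y)\le\phi(x_1)-\phi(x_0)\}.
\end{equation*}
This set is compact, and it is convex by Lemma \ref{lem: duality}.

Given $v\in\Rn$, apply \eqref{eqn: three} at $x_0$ to the points $x_1$ and $x_0+tv$, and let $t\downarrow0$. We obtain $q\in S$ with $\ip{v}{q}\le\ip{v}{D\phi(x_0)}$. Since $v$ is arbitrary, $D\phi(x_0)\in S$. Since $x_1$ is arbitrary, $\Psi_{x_0}^{-1}(D\phi(x_0))\in\partial^c\phi(x_0)$. Such points $x_0$ are dense, so $\phi$ is $c$-convex.

Conversely, assume the chord property, and assume that $\Psi_x$ exists for every $x\in\Int{\X}$. By \eqref{eqn: equi}, the map $x\mapsto\Psi_x\in C(\Y;\Rn)$ is locally a pointwise limit of continuous maps, namely of difference quotients. By Baire's theorem on such limits \cite[Theorem 24.14]{Kec95}, it is continuous at a dense set of points $x_0$.

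At each of these points, $\Psi_{x_0}$ is a uniform limit of $L$-bi-Lipschitz maps with convex images. So $x_0$ is regular, and $\omega(x_0)=0$. Proposition \ref{prop: defect} gives the dual property at $x_0$, and Lemma \ref{lem: duality} gives Loeper's property.
\end{proof}

\end{document}
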